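\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{\sigma_{\min}}

\title{The Information Cost of TD-Learning without a Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized TD methods such as RO-TD rest on a min-max objective. We determine how much information a learner must extract if it minimizes ordinary losses instead. The learner may minimize, in any number of adaptive stages, the population expectations of arbitrary losses of one transition over arbitrary countable classes. No convexity or smoothness is assumed. On-policy, with $d$ Bellman-complete linear features and horizon $H\ge d^C$, estimating the value of one state to within $H^{0.9}$ forces the minimizers, in the worst case, to carry $\Theta(d^2\log H)$ bits of mutual information about the dynamics. This is the order of a full linear model. For every $H\ge C$, estimating the values of all states takes $\Omega(d\min\{d,H^c\}\log H)$ bits. Off-policy, if the value function is $k$-sparse with $k\ge4$, and the singular values of the TD matrix are at least $1/\kappa$ with $\kappa\ge d^C$, naming one relevant feature takes $\Theta(kd\log\kappa)$ bits. Here $c,C>0$ are absolute constants. In the two tight cases, one saddle point of the RO-TD type needs a factor $d$ fewer bits.
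\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning estimates a value function from single transitions, but it does not do so by minimizing a loss. Its expected update is in general not a gradient \cite{barnard}, and the squared TD error has the wrong minimizer when transitions are random \cite{baird}. Gradient TD methods work around this with an auxiliary variable \cite{tdc}. Liu, Mahadevan and Liu \cite{rotd} sought off-policy convergence, feature selection and linear cost together. They examined several candidate objectives, rejected them, and based their RO-TD algorithm on the min-max form of $\|Ax-b\|_m+h(x)$. Saddle-point objectives have since become standard \cite{liu15}. Their discussion leaves open whether the inner maximization is needed. Some ordinary loss always works, because one can fit the $d\times d$ matrix of LSTD \cite{lstd} by least squares. The question is whether any loss can succeed while learning less than such a model.

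Several lines of work come close to this question. For reversible chains, on-policy TD is a gradient method \cite{ollivier}. Losses of \emph{two} independent transitions also suffice \cite{kernel}. The theory of property elicitation shows that the distributions sharing a minimizer form a convex set \cite{osband}, and it bounds the number of real parameters of a loss under regularity conditions \cite{fk}. But the level sets of the TD solution are flat and have codimension $d$, so one level set cannot certify a bound above $d$. Lower bounds on reductions from reinforcement learning to regression \cite{gmr} concern exploration. For linear systems, lower bounds are known for exact solution from scalar products \cite{rabin} and for approximate solution from matrix-vector products \cite{bhsw,dem}. They do not apply here, since one loss minimization can solve a positive definite system or find a leading eigenvector.

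In this paper we answer the question for polynomially ill-conditioned problems, up to constant factors (Table~\ref{tab}). The lower bounds are on the mutual information between the fitted parameters and the problem. They therefore hold however large the hypothesis classes are, and they imply the same bounds on the logarithm of the class sizes. They hold although the requested answer is only one number or one feature index. They also cover Gibbs posteriors and noisy gradient queries. For shorter horizons we obtain a bound that is polynomial in the horizon, but we do not determine its exponent.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Task & Loss minimization & One saddle point\\
\hline
Value of one state, on-policy, $H\ge d^C$ & $\Theta(d^2\log H)$ & $O(d\log H)$\\
\hline
One of $k\ge4$ relevant features, off-policy, $\kappa\ge d^C$ & $\Theta(kd\log\kappa)$ & $O(k\log\kappa)$\\
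\hline
\end{tabular}
\caption{Worst-case bits extracted from the law of one transition, under Assumptions \ref{as:on} and \ref{as:off}.}
\label{tab}
\end{table}

The proof rests on one distinction. A saddle point needs only a \emph{cover} of the problems by convex sets, whereas a minimization \emph{partitions} them. We show that a convex partition that reveals little cannot separate singular matrices from nonsingular ones. We hide the matrix in a doubly ruled surface, which forces typical cells to be cylinders. This device recalls Chazelle's use of $z=xy$ against convex decompositions of polyhedra \cite{chazelle}. We then count zeros of the determinant in the cylinders, by a form of the Lelong--Jensen and Poincar\'e--Lelong formulas \cite{demailly}. The extension to short horizons uses the conditional direct-sum method of \cite{bjks}.

Section~\ref{sec:rl} describes the two problem classes, and Section~\ref{sec:learners} defines the learners. Section~\ref{sec:main} states the lower bounds and gives matching algorithms. Section~\ref{sec:core} proves the geometric theorem behind the lower bounds, and Section~\ref{sec:mrp} applies it to Markov reward processes.

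\section{Reinforcement Learning and the TD Fixed Point}\label{sec:rl}

Fixing the target policy in a Markov decision process gives a Markov reward process with discount $\gamma$ and value function $V$. A \emph{transition} $(s,r,s')$ consists of a state $s$ drawn from a sampling distribution $\xi$, its reward, and the next state under the target policy. We write $p$ for the law of a transition. Given known features $\phi=\phi(s)$ and $\phi'=\phi(s')$, the TD fixed point $\theta^*$ solves
\begin{equation}\label{eq:td}
A\theta=b,\qquad A=\E_p[\phi(\phi-\gamma\phi')^T],\qquad b=\E_p[r\phi].
\end{equation}
We consider two classes of problems. Both have at most $d$ features and $|r|\le1$, and in both $V=\phi^T\theta^*$ exactly.

\begin{assumption}[\textbf{On-policy, Bellman-complete}]\label{as:on}
The discount is $\gamma=1-1/H$ and $\xi$ is stationary. The features satisfy $\|\phi\|_2\le1$ and $\E[\phi\phi^T]\succeq I/d$. Both $\E[r\mid s]$ and $\E[\phi'\mid s]$ are linear in $\phi(s)$.
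\end{assumption}

\begin{assumption}[\textbf{Off-policy, sparse}]\label{as:off}
The distribution $\xi$ is arbitrary, $\|\phi\|_\infty\le1$ and $\smin(A)\ge1/\kappa$. Moreover $V=\phi^T\theta^*$, where $\theta^*$ has at most $k$ nonzero entries and $\|\theta^*\|_2\ge1/\kappa$.
\end{assumption}

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{itemize}\itemsep0pt
\item $c$ and $C$ are small and large positive absolute constants. Logarithms are natural; we speak of bits when constant factors do not matter.
\item $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. $P_L$ is the orthogonal projection onto $L$.
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|\Omega|$ is the volume of $\Omega$.
\item Identifying $\C^a$ with $\R^{2a}$ turns a complex matrix into its \emph{real form}, which has the same singular values, each repeated twice.
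\end{itemize}
\end{minipage}}
\caption{Notation.}
\end{figure}

\section{Loss-Minimizing and Saddle-Point Learners}\label{sec:learners}

We grant the learner infinite data and perfect optimization, so that only the form of its objective limits it.

\begin{definition}
A \emph{loss-minimizing learner} draws a seed $R$, independent of the problem, and runs finitely many stages. In stage $j$ it uses $R$ and the earlier results to choose an ordered countable set $\mathcal H_j$ and a loss $\ell_j(u;s,r,s')$, bounded and measurable in the transition for each $u\in\mathcal H_j$. It receives the first minimizer of $\E_p\,\ell_j(u;\cdot)$, which is assumed to exist. The \emph{transcript} $T$ is the list of minimizers. The output is any function of $(T,R)$.
\end{definition}

The \emph{size} of the learner is the largest possible value of $\sum_j\log|\mathcal H_j|$. Its \emph{information} under a prior on $p$ is $I(T;p\mid R)$. For each seed there are at most $e^{\text{size}}$ transcripts, so information never exceeds size. Regularizers, constraints and auxiliary variables can be absorbed into $\ell_j$ and $\mathcal H_j$. Fitted value iteration, target networks and validation on a held-out loss all have this form when run at the population level and at finite precision.

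The laws $p$ that produce a given transcript form an intersection of half-spaces. Hence every such learner belongs to the following larger class.

\begin{definition}
A learner is \emph{log-concave} if, for each seed, it produces one of countably many transcripts $\tau$, with probabilities $Q_\tau(p)$ that are log-concave functions of $p$, Borel on finite-dimensional families of laws.
\end{definition}

Products of log-concave functions are log-concave, so stages of different kinds can be combined adaptively. One kind samples $u$ with probability proportional to $\exp(-\E_p\ell(u;\cdot))$. Another observes an expected gradient plus Gaussian noise, rounded to a grid. The latter is log-concave by Pr\'ekopa's theorem, which says that marginals of log-concave functions are log-concave \cite{prekopa}.

For comparison, apply the RO-TD objective with the uniform fit $m=\infty$ to \eqref{eq:td}, with a finite set $\Theta$ of sparse vectors in place of the penalty:
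\begin{equation}\label{eq:saddle}
\min_{\theta\in\Theta}\|A\theta-b\|_\infty=\min_{\theta\in\Theta}\ \max_{y\in\{\pm e_1,\dots,\pm e_d\}}\E_p\big[(y^T\phi)\big((\phi-\gamma\phi')^T\theta-r\big)\big].
\end{equation}
This is also an expectation over one transition. Counting both players, its size is $\log|\Theta|+\log 2d$.

\section{The Cost of Removing the Dual Variable}\label{sec:main}

\subsection{Lower Bounds}

\begin{theorem}[On-policy evaluation]\label{th:on}
Let $d\ge8$ and $H\ge C$. There is a family of problems satisfying Assumption~\ref{as:on}, differing only in their transition kernels, and a prior on it with the following property. Suppose a log-concave learner achieves $|\hat V(s)-V(s)|\le H^{0.9}$ with probability at least $2/3$, for each problem in the family and each state $s$. Then
\[
I(T;p\mid R)\ \ge\ c\,d\,\min\{d,H^c\}\log H .
\]
If $H\ge d^C$, the bound is $c\,d^2\log H$, and it holds even if accuracy is required at only one fixed state.
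\end{theorem}

\begin{theorem}[Off-policy feature selection]\label{th:off}
Let $d\ge8$, $4\le k\le d$, $\kappa\ge d^C$ and $\frac12\le\gamma<1$. There is a prior, under which Assumption~\ref{as:off} holds with probability at least $1-3\kappa^{-1/8}$, with the following property. Suppose that on each problem satisfying Assumption~\ref{as:off}, a log-concave learner outputs an index $j$ with $\theta_j^*\ne0$ with probability at least $2/3$. Then
\[
I(T;p\mid R)\ \ge\ c\,kd\log\kappa .
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:mrp}.

\subsection{Matching Algorithms}

\begin{proposition}\label{pr:upper}
Let $\kappa\ge d\ge8$. Suppose $\|\phi\|_\infty\le1$, $|r|\le1$, $\smin(A)\ge1/\kappa$, and $\theta^*$ is $k$-sparse. Then $\|\hat\theta-\theta^*\|\le\kappa^{-2}$ is achieved
\begin{enumerate}\itemsep0pt
\item[(a)] by the saddle point \eqref{eq:saddle}, with size $O(k\log\kappa)$;
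\item[(b)] with probability at least $2/3$, by a one-stage loss-minimizing learner of size $O(kd\log\kappa)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\|A\|\le2d$ and $\|\theta^*\|\le\kappa^2$. Let $\Theta$ be a $\kappa^{-12}$-net of the $k$-sparse vectors of norm at most $\kappa^2$, chosen inside that set, with $\log|\Theta|=O(k\log\kappa)$. The solution of \eqref{eq:saddle} has $\|A\hat\theta-b\|_\infty\le2d\kappa^{-12}$, which gives (a).

For (b), let the seed be a standard Gaussian matrix $G$ with $4k$ rows. Its restriction to a fixed subspace of dimension $a\le\min\{2k,d\}$ is a $4k\times a$ Gaussian matrix. If that matrix has a singular value below $d^{-2}$, some column is within $d^{-3/2}$ of the span of the others. This has probability at most $d\cdot d^{-3(2k+1)/2}$. A union bound over supports, and Markov's inequality for $\|G\|_F^2$, show that with probability at least $2/3$,
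\[
\|G\|\le\kappa^2\quad\text{and}\quad\|GAv\|\ge d^{-2}\|Av\|\ \text{ for all $2k$-sparse }v .
\]
Minimize $\E_p\|u-G[\phi(\phi-\gamma\phi')^T,\ r\phi]\|_F^2$ over matrices $u$ whose entries lie in a grid of mesh $\kappa^{-14}$ in $[-\kappa^4,\kappa^4]$. This has size $O(kd\log\kappa)$ and returns $G[A,b]$ rounded to the grid. It determines $\|G(A\theta-b)\|$ within $\kappa^{-10}$ for all $\theta\in\Theta$. The point $\hat\theta\in\Theta$ with the smallest estimate has $\|GA(\hat\theta-\theta^*)\|\le\kappa^{-7}$, so $\|\hat\theta-\theta^*\|\le\kappa^{-4}$.
\end{proof}

Under Assumption~\ref{as:off}, the largest coordinate of $\hat\theta$ is then a relevant feature. Under Assumption~\ref{as:on}, $A+A^T\succeq2(1-\gamma)\E[\phi\phi^T]$, so the proposition applies with $k=d$ and $\kappa=dH$. This gives all the upper bounds in Table~\ref{tab}.

\subsection{Extension to Real Parameters}

Suppose the stages have $N$ real parameters in total, each in $[-\Lambda,\Lambda]$, and the losses are $\Lambda$-Lipschitz for the maximum norm. Suppose also that the learner stays accurate whenever each stage is solved to within $1/\Lambda$. Restricting the parameters to a grid of mesh $\Lambda^{-2}$ gives a learner of size $O(N\log\Lambda)$. If $\Lambda$ is polynomial in $H$ or $\kappa$, the two tasks of Table~\ref{tab} therefore need $N=\Omega(d^2)$ and $N=\Omega(kd)$. In particular, no such loss with $O(d)$ parameters evaluates policies under Assumption~\ref{as:on} for $H\ge d^C$. Refitting $O(d)$ parameters repeatedly takes $\Omega(d)$ rounds.

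\section{Analysis of Log-Concave Singularity Tests}\label{sec:core}

\subsection{Two Distributions of Matrices}

Fix $m,n\ge1$ and put $q=mn$ and $D=mn^2$. Let $\mathbb M\cong\C^D$ be the space of complex block-diagonal $q\times q$ matrices with $m$ blocks of order $n$. Let $\mathcal B$ be its Frobenius unit ball and $\lambda$ the uniform distribution on $\mathcal B$. Define a distribution $\mu$ on singular matrices as follows: draw from $\lambda$, pick one of the $q$ rows uniformly, and replace it by its orthogonal projection onto the span of the other rows.

Let $X\in\mathbb M$ be real with free entries uniform on $[0,1]$. Let $Y\in\mathbb M$ have free entries whose real and imaginary parts are uniform on $[0,1]$. Thus $X$ and $Y$ are uniform on unit cubes of dimensions $D$ and $2D$. For $t>0$, set
\begin{equation}\label{eq:M}
M=M(X,Y,S)=\begin{pmatrix}I&Y\\X&XY+tS\end{pmatrix}
=\begin{pmatrix}I&0\\X&I\end{pmatrix}\begin{pmatrix}I&0\\0&tS\end{pmatrix}\begin{pmatrix}I&Y\\0&I\end{pmatrix}.
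\end{equation}
Take $X,Y,S$ independent. Write $\mathbb P_0$ for the law with $S\sim\lambda$, and $\mathbb P_1$ for the law with $S\sim\mu$. The matrix $M$ is affine in each of $X,Y,S$ separately. Throughout, $t\le(2D)^{-C_0}$, where $C_0\ge4$ is a sufficiently large absolute constant.

\begin{lemma}\label{le:sv}
Always $\|M\|\le9n^2$. Under $\mathbb P_0$, with probability at least $1-t$, $\smin(M)\ge t^3$. Under $\mathbb P_1$, with probability at least $1-t$, the kernel of $M$ is a line supported on $2n$ coordinates, and all other singular values are at least $t^3$.
\end{lemma}

\begin{proof}
The triangular factors in \eqref{eq:M} and their inverses have norm at most $3n$. Under $\lambda$, the distance from a row to the span of the others is distributed as $|S_{11}|$, and $\lambda(|S_{11}|<a)\le Da^2$. If $\smin(S)<t$, one of these distances is below $\sqrt n\,t$. This has probability at most $qDnt^2=D^2t^2\le t$. Otherwise $\smin(M)\ge t^2/(9n^2)\ge t^3$. Passing to $\mu$ changes one row, so by interlacing the same bound holds for the second smallest singular value. The kernel is spanned by $(-Yx,x)$ with $Sx=0$, and $x$ lies in one block.
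\end{proof}

\begin{theorem}\label{th:core}
There are absolute constants $\beta_0,c_0>0$ with the following property. Let $R$ be a seed independent of $(X,Y,S)$. Given $R$, let $T$ take countably many values, with probabilities $Q_\tau(M)$ that are Borel and log-concave on a convex set containing the supports of $M$ under $\mathbb P_0$ and $\mathbb P_1$. Let acceptance be an event determined by $(T,R)$. If $\mathbb P_0(\mathrm{accept})\ge1-\beta_0$ and, under $\mathbb P_0$,
\[
\mathcal I:=I(T;X\mid Y,S,R)+I(T;Y\mid X,S,R)\le c_0D\log(1/t),
\]
then $\mathbb P_1(\mathrm{accept})\ge0.7$.
\end{theorem}

\subsection{Cylinders Cannot Avoid Singular Matrices}

Put $\delta=e^{-42}$. A compact set $F\subset\mathcal B$ is a \emph{cylinder} if $F=(F+L)\cap\mathcal B$ for a complex subspace $L\subset\mathbb M$ of complex codimension at most $\delta D$.

\begin{proposition}\label{pr:cyl}
Let $\chi=\sum_iw_i\one_{F_i}$ be a finite sum, with cylinders $F_i$ and weights $w_i\ge0$. If $\chi\le1$ and $\int\chi\,d\lambda\ge1-\delta$, then $\int\chi\,d\mu\ge0.9$.
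\end{proposition}

\begin{proof}
Draw $S\sim\lambda$. With probability $w_i\one_{F_i}(S)$, choose index $i$ and let $L$ be the subspace of $F_i$. With the remaining probability, let $L=\{0\}$. Put
\[
S_v=S-P_LS+e^{v/2}P_LS,\qquad \omega=1-\|S\|_F^2 .
\]
Given the index and $S-P_LS$, the component $P_LS$ is uniform on a centered ball in $L$, and $\omega$ vanishes on the boundary of that ball. Let $z_j$ be orthonormal complex coordinates on $L$, and let $\Delta_L=\sum_j\partial_j\bar\partial_j$. Since $\bar\partial_j\omega=-z_j$, integration by parts gives, for smooth real $G$,
\begin{equation}\label{eq:ibp}
\frac{d}{dv}\E\,G(S_v)\Big|_{v=0}=\E\,\mathrm{Re}\sum_jz_j\partial_jG=\E[\omega\,\Delta_LG].
\end{equation}

\emph{Shrinking along $L$ makes the matrix small.} Take $G=\|S\|_F^2$ in \eqref{eq:ibp}. This gives $\E\|P_LS\|_F^2=\E[\omega\dim L]\ge(1-\delta)D\,\E[\omega\chi]$. The variable $(D+1)\omega$ has mean $1$ and second moment at most $2$. By Cauchy--Schwarz, $(D+1)\E[\omega\chi]\ge1-\sqrt{2\delta}$. As $\E\|S\|_F^2=D/(D+1)$,
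\begin{equation}\label{eq:small}
\E\|S-P_LS\|_F^2\le\delta+\sqrt{2\delta}\le e^{-20},\qquad\text{so}\qquad\E\|S_{-20}\|_F^2\le2e^{-20}.
\end{equation}

\emph{The determinant grows as the shrinking is undone.} Let $U=\log(|\det S|^2+\varepsilon^2)$ and $\Psi(v)=\E\,U(S_v)$. The function $U$ is subharmonic on every complex line, and the conditional law of $P_LS$ is invariant under multiplication by unit scalars. Circular means of a subharmonic function are convex in the logarithm of the radius, so $\Psi$ is convex.

The inequality $|\det S|^2\le(\|S\|_F^2/q)^q$, Jensen's inequality and \eqref{eq:small} give
\[
\Psi(-20)\le q\log\big(2e^{-20}/q+\varepsilon^{2/q}\big).
\]
By Gram--Schmidt, the squared modulus of the determinant of a block is a product of $n$ squared distances. Their marginal laws are $\mathrm{Beta}(j,D+1-j)$ for $j=1,\dots,n$, and their logarithms have means $-\sum_{a=j}^D1/a$. Summing and using $D/n=q$ gives $\Psi(0)\ge-q(1+\log q)$. By convexity,
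\begin{equation}\label{eq:slope}
\liminf_{\varepsilon\to0}\Psi'(0)\ge q\,(19-\log2)/20\ge0.9\,q .
\end{equation}

\emph{The growth is mass on the singular matrices.} Direct differentiation gives
\[
\Delta_LU=\frac{\varepsilon^2\sum_j|\partial_j\det S|^2}{(|\det S|^2+\varepsilon^2)^2}\le\Delta_{\mathbb M}U .
\]
Let $\mu_\varepsilon$ be the measure with density $\omega\Delta_{\mathbb M}U/q$ with respect to $\lambda$. By \eqref{eq:ibp}, $\Psi'(0)\le q\int\chi\,d\mu_\varepsilon$.

We claim that $\mu_\varepsilon\to\mu$ weakly. Split $\Delta_{\mathbb M}U$ into $q$ terms, one for the entries of each row. Fix a row, and let $\zeta\in\C$ be its coordinate normal to the span of the other rows. Then $|\det S|=a|\zeta|$, where $a$ is the norm of its cofactor vector. The number $a$ depends only on the other rows and is almost surely positive. The term of this row is $\eta^2/(|\zeta|^2+\eta^2)^2$ with $\eta=\varepsilon/a$. As a function of $\zeta$, it has integral $\pi$ and concentrates at $0$. In the limit, a matrix $S^0$ with $\zeta=0$ thus receives weight $\pi\omega(S^0)$. This is the area of the disc of matrices in $\mathcal B$ that project to $S^0$. Dominated convergence proves the claim.

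Since the $F_i$ are closed, $\int\chi\,d\mu\ge\limsup\int\chi\,d\mu_\varepsilon\ge0.9$ by \eqref{eq:slope}.
\end{proof}

\subsection{A Small-Ball Estimate}

\begin{lemma}\label{le:ball}
Let $X_1,X_2$ and $Y_1,Y_2$ be independent copies of $X$ and $Y$. For every real subspace $\mathcal N\subset\mathbb M\cong\R^{2D}$ of dimension at least $\delta D$,
\[
\Pr\Big(\big\|P_{\mathcal N}\big[(X_1-X_2)(Y_1-Y_2)\big]\big\|_F\le\sqrt{2Dt}\Big)\le t^{\delta^2D/100}.
\]
\end{lemma}

\begin{proof}
The pair of differences has density at most $1$ on $[-1,1]^{3D}$, which is at most $e^{5D}$ times the standard Gaussian density. At the cost of this factor, replace the differences by standard Gaussians $\tilde X$ and $\tilde Y$. A standard Gaussian in $\R^j$ has norm at most $a$ with probability at most $a^j$.

Suppose a block of $\tilde X$ has $j$ singular values at most $t^{1/4}$. The corresponding right singular subspace has a basis that is the identity on some $j$ coordinates and has all entries in $[-1,1]$: choose a minor of maximal modulus and use Cramer's rule. So $j$ columns each lie within $\sqrt n\,t^{1/4}$ of the span of the remaining $n-j$. For a fixed set of columns, this has probability at most $(n\sqrt t)^{j^2/2}$. If the counts $j_1,\dots,j_m$ of the blocks sum to at least $\delta q/4$, then $\sum_a j_a^2\ge\delta^2D/16$. A union bound over sets of columns shows that this happens with probability at most $2^q(n\sqrt t)^{\delta^2D/32}$.

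Otherwise, condition on $\tilde X$. The covariance of $\tilde X\tilde Y$ has fewer than $2n\cdot\delta q/4=\delta D/2$ eigenvalues at most $\sqrt t$. Hence it is at least $\sqrt t$ on a subspace of $\mathcal N$ of dimension at least $\delta D/2$. The conditional probability of the event is then at most $(2D\sqrt t)^{\delta D/4}$.

The total is at most $e^{7D}(2D\sqrt t)^{\delta^2D/32}$, which is at most $t^{\delta^2D/100}$ when $C_0$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{th:core}}

Put $\beta=\delta/122$, $\beta_0=\beta/20$ and $c_0=\beta\delta^2/32000$. By Markov's inequality, with probability at least $0.9$ the seed is such that, conditionally on it,
\begin{equation}\label{eq:seed}
\mathbb P_0(\mathrm{reject})\le\beta,\qquad\mathcal I\le\beta\delta^2D\log(1/t)/1600 .
\end{equation}
Fix such a seed. It suffices to show that $\mathbb P_1(\mathrm{accept})\ge0.81$. Steps 1 to 3 take place under $\mathbb P_0$.

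\paragraph{Step 1: Convex cells with large sections.}
For an accepting transcript $\tau$ and an integer $j\ge0$, define for $i=(\tau,j)$ the convex set and weight
\[
\mathcal C_i=\{Q_\tau\ge(1-\beta)^j\},\qquad w_i=\beta(1-\beta)^j .
\]
Summing the geometric series gives
\begin{equation}\label{eq:levels}
(1-\beta)Q_\tau\le\sum_jw_{(\tau,j)}\one_{\mathcal C_{(\tau,j)}}\le Q_\tau .
\end{equation}
We can therefore refine $T$ to a random index $\iota$ with $\Pr(\iota=i\mid M)=w_i\one_{\mathcal C_i}(M)$. It is undefined with probability at most $2\beta$. Below, every event that mentions $\iota$ includes its being defined.

Let $\mathcal X_i(Y,S)$ be the set of $X$ in its cube with $M(X,Y,S)\in\mathcal C_i$. Define $\mathcal Y_i(X,S)$ likewise. Both are convex. With $N=\beta^{-1}\exp((\mathcal I+2D)/\beta)$, we claim that
\begin{equation}\label{eq:vol}
\Pr\big(|\mathcal X_\iota(Y,S)|<1/N\big)\le2\beta,\qquad\Pr\big(|\mathcal Y_\iota(X,S)|<1/N\big)\le2\beta .
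\end{equation}

Let $f_\tau$ be the density of $X$ given $(T=\tau,Y,S)$. It is log-concave and supported in a unit cube, so $\sup f_\tau\ge1$. Every log-concave density $f$ on $\R^a$ satisfies $\log\sup f\le a+\int f\log f$ \cite{bm}. Hence $\E\log\sup f_T\le\mathcal I+2D$, and $\sup f_T>\beta N$ with probability at most $\beta$.

Next, given $(Y,S)$, index $i$ has probability $w_i|\mathcal X_i(Y,S)|$. For fixed $\tau$, the weights of the nonempty sections sum to at most $\sup_XQ_\tau=\Pr(T=\tau\mid Y,S)\sup f_\tau$. So $|\mathcal X_\iota|<\beta/\sup f_T$ with probability at most $\beta$. This proves the first bound in \eqref{eq:vol}, and the second is proved in the same way.

\paragraph{Step 2: Moving along the rulings.}
Draw $X'$ uniformly from $\mathcal X_\iota(Y,S)$, and then $Y'$ uniformly from $\mathcal Y_\iota(X',S)$. Given $(\iota,Y,S)$, the variable $X$ is itself uniform on $\mathcal X_\iota(Y,S)$. So $(\iota,X',Y,S)$ has the same law as $(\iota,X,Y,S)$.

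Put $\eta=\beta/(3D)$. Say that the draw \emph{succeeds} if both sections have volume at least $1/N$ and
\begin{equation}\label{eq:extend}
X+\eta(X-X')\in\mathcal X_\iota(Y,S),\qquad Y+\eta(Y-Y')\in\mathcal Y_\iota(X',S).
\end{equation}
If $Z,Z'$ are independent and uniform on a convex set in $\R^a$, then $Z+\eta(Z-Z')$ lies in the set with probability $(1+\eta)^{-a}\ge1-\eta a$, by homothety about $Z'$. With \eqref{eq:vol}, the draw fails with probability at most $5\beta$.

Call $(\iota,X,Y,S)$ \emph{good} if the draw succeeds with conditional probability at least $1/2$. By Markov's inequality, $\iota$ is defined and the tuple is good with probability at least $1-12\beta$.

Fix a good tuple, and let $\Omega$ be its set of successful pairs $(X',Y')$. Their conditional density is at most $N^2$, so $|\Omega|\ge1/(2N^2)$. For a pair in $\Omega$, write
\[
M_0=M(X,Y,S),\qquad M_1=M(X',Y,S),\qquad M_2=M(X',Y',S).
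\]
By \eqref{eq:extend}, $M_0$ is a convex combination of $M_1$, with weight $\eta/(1+\eta)$, and a point of $\mathcal C_\iota$. The same holds for $M_1$ and $M_2$. So $M_0$ is a convex combination of $M_2$, with weight $\alpha=\eta^2/(1+\eta)^2$, and a point of $\mathcal C_\iota$. Since also $M_2\in\mathcal C_\iota$,
\begin{equation}\label{eq:sym}
M_0\pm\alpha(M_2-M_0)\in\mathcal C_\iota .
\end{equation}

\paragraph{Step 3: Rectangles give long directions in $S$.}
Call $(X_1,X_2,Y_1,Y_2)$ a \emph{rectangle} if all four pairs $(X_a,Y_b)$ lie in $\Omega$. By two applications of Cauchy--Schwarz, the rectangles have volume at least $|\Omega|^4$. By \eqref{eq:seed}, for large $C_0$,
\begin{equation}\label{eq:rect}
|\Omega|^4\ge\tfrac1{16}\beta^8e^{-16D/\beta}\,t^{\delta^2D/200}>t^{\delta^2D/100}.
\end{equation}
The alternating sum of the four matrices $M(X_a,Y_b,S)$ is zero except in the lower right block, where it equals $(X_1-X_2)(Y_1-Y_2)$. Let $\mathcal K\subset\mathbb M$ be the symmetric convex hull of these products over all rectangles. Averaging \eqref{eq:sym} with the corresponding signs gives
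\begin{equation}\label{eq:vert}
M\Big(X,Y,S+\frac{\alpha}{4t}Z\Big)\in\mathcal C_\iota\qquad\text{for all }Z\in\mathcal K .
\end{equation}

By John's theorem \cite{john}, there is a centered, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E\subset\overline{\mathcal K}\subset\sqrt{2D}\,\mathcal E$. Let $\mathcal N$ be the span of its axes of semi-length at most $\sqrt t$. Every $Z\in\mathcal K$ has $\|P_{\mathcal N}Z\|_F\le\sqrt{2Dt}$. So Lemma~\ref{le:ball} and \eqref{eq:rect} force $\dim\mathcal N<\delta D$.

The complex subspace $L=\mathcal N^\perp\cap\sqrt{-1}\,\mathcal N^\perp$ then has complex codimension less than $\delta D$. Because $\frac12\overline{\mathcal K}\subset\mathcal K$, the set $\mathcal K$ contains the ball of radius $\sqrt t/2$ in $L$. For large $C_0$ we have $\alpha/(8\sqrt t)\ge4D/\beta$. By \eqref{eq:vert}, the convex set
\[
\mathcal S_\iota(X,Y)=\{S'\in\mathbb M: M(X,Y,S')\in\mathcal C_\iota\}
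\]
is \emph{flat}, in the following sense. It contains a ball of radius $4D/\beta$, centered at a point of $\mathcal B$, in a translate of a complex subspace of codimension at most $\delta D$.

\paragraph{Step 4: From flat sets to cylinders.}
With probability at least $0.9$, the pair $(X,Y)$ is such that the tuple is good with conditional probability at least $1-120\beta$. Fix such a pair. By inner regularity, there are finitely many flat sets $\mathcal S_i=\mathcal S_i(X,Y)$, with centers $S^i$ and subspaces $L_i$, and compact sets $E_i\subset\mathcal S_i\cap\mathcal B$, such that $\sum_iw_i\lambda(E_i)\ge1-121\beta$.

Put $\rho=\beta/(2D)$ and
\[
E_i'=(1-\rho)E_i+\rho S^i\subset\mathcal B,\qquad F_i=(E_i'+L_i)\cap\mathcal B .
\]
Each $F_i$ is a cylinder, and $\lambda(F_i)\ge(1-\rho)^{2D}\lambda(E_i)\ge(1-\beta)\lambda(E_i)$. A point of $F_i$ has the form $(1-\rho)E+\rho(S^i+Z/\rho)$ with $E\in E_i$, $Z\in L_i$ and $\|Z\|_F\le2$. As $2/\rho=4D/\beta$, convexity gives $F_i\subset\mathcal S_i$.

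By \eqref{eq:levels}, $\chi=\sum_iw_i\one_{F_i}$ is at most the probability of acceptance at $M(X,Y,\cdot)$. In particular $\chi\le1$. Also $\int\chi\,d\lambda\ge1-122\beta=1-\delta$. Proposition~\ref{pr:cyl} gives $\mathbb P_1(\mathrm{accept}\mid X,Y)\ge0.9$. Since $(X,Y)$ has the same law under $\mathbb P_0$ and $\mathbb P_1$, we get $\mathbb P_1(\mathrm{accept})\ge0.81$. \qed

\section{From Singularity Tests to Markov Reward Processes}\label{sec:mrp}

In both proofs we first run a constant number of independent copies of the learner and take a median or a majority. This preserves log-concavity, multiplies the information by at most a constant, and reduces the failure probability to $\beta_0/2$. By enlarging $C_0$, we may assume $t\le\beta_0/6$.

\subsection{On-Policy Evaluation: Proof of Theorem~\ref{th:on}}

Put $t=H^{-1/40}$ and $m=1$. Let $n$ be the largest integer with $8n\le d$ and $(2n^2)^{C_0}\le1/t$, and let $\nu=\lfloor d/(8n)\rfloor$. Then
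\begin{equation}\label{eq:count}
\nu n^2\ge dn/16\ge c\,d\min\{d,H^c\}.
\end{equation}
If $H\ge d^C$, then $n=\lfloor d/8\rfloor$ and $\nu=1$.

\paragraph{The family.}
Take matrices $M_1,\dots,M_\nu$ of order $2n$ with $\|M_j\|\le9n^2$, and let $\hat M_j$ be their real forms. The matrices
\[
K_j=t\begin{pmatrix}0&-\hat M_j^T\\ \hat M_j&0\end{pmatrix}
\]
are skew-symmetric of order $8n$, with norm at most $1$. Let $g\in\R^{8n}$ be the coordinate vector, in the first half, that corresponds to the real part of complex coordinate $n+1$.

A state is a pair $(j,z)$, with $j\le\nu$ and $z$ a unit vector in $\R^{8n}$. Its feature vector is $e_j\otimes z$ and its reward is $g^Tz$. With probability $1-\gamma$, the chain restarts from the uniform distribution $\xi$. Otherwise it makes a biased step of Kac's walk \cite{kac}. With $h=H^{-1/2}$, it picks coordinates $a<b$ uniformly and applies the rotation
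\[
\exp\big(\pm h(e_ae_b^T-e_be_a^T)\big)\quad\text{with probability}\quad\big(1\pm(K_j)_{ab}\big)/2 .
\]

The distribution $\xi$ is stationary, and the law $p$ is affine in $(M_1,\dots,M_\nu)$. The mean rotation is $(1-\alpha)I+\rho K_j$, where $\alpha=(1-\cos h)/(4n)$ and $\rho=\sin h/\binom{8n}2$. The feature covariance is $I/(8n\nu)$. So Assumption~\ref{as:on} holds. The Bellman equation gives $V(j,z)=\theta_j^Tz$, where
\begin{equation}\label{eq:bell}
(\epsilon I+\gamma^2\rho K_j)\,\theta_j=g,\qquad 0<\epsilon=1-\gamma^2(1-\alpha)\le3/H,\qquad\gamma^2\rho\ge ht^2 .
\end{equation}

\paragraph{One value detects singularity.}
The matrix in \eqref{eq:bell} is normal and has positive definite symmetric part. If $M_j\sim\mathbb P_0$, Lemma~\ref{le:sv} gives $\smin(K_j)\ge t^4$ with probability at least $1-t$. In that case
\[
V(j,g)\le1/(ht^6)=H^{0.65}.
\]
If $M_j\sim\mathbb P_1$, its kernel contains $(-Yx,x)$, where $x$ is a unit vector with $Sx=0$. The law $\mu$ is invariant under right multiplication by unitary matrices, so $|x_1|^2\ge t$ with probability at least $1-nt\ge15/16$. Since $\|(-Yx,x)\|^2\le3n^2$, in that case
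\[
V(j,g)=g^T\theta_j\ge\frac{\|P_{\ker K_j}g\|^2}{\epsilon}\ge\frac{tH}{9n^2}\ge H^{0.95}.
\]
Accept when $\hat V(j,g)\le2H^{0.9}$. Whatever the other matrices are, this test accepts with probability at least $1-\beta_0$ under $\mathbb P_0$, and with probability less than $0.7$ under $\mathbb P_1$.

\paragraph{Direct sum.}
The prior draws $M_j=M(X_j,Y_j,S_j)$ independently from $\mathbb P_0$. For each $j$, toss a fair coin that selects one of $X_j,Y_j$, and call the selected matrix $U_j$. Let $Z_j$ consist of the coin, the other matrix, and $S_j$. Given $Z_j$, the matrix $M_j$ is an affine function of $U_j$, which is uniform on a cube.

Fix $j$, and regard $R$ and $Z_{-j}=(Z_i)_{i\ne j}$ as the seed. The probability of a transcript, as a function of $M_j$, is obtained by integrating out the $U_i$ with $i\ne j$. By Pr\'ekopa's theorem it is log-concave. Theorem~\ref{th:core} therefore gives
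\[
2\,I(T;U_j\mid Z,R)=I(T;X_j\mid Y_j,S_j,Z_{-j},R)+I(T;Y_j\mid X_j,S_j,Z_{-j},R)>c_0n^2\log(1/t).
\]
The $U_j$ are independent given $(Z,R)$, and $T$ depends on $(U,Z)$ only through $p$. Hence
\[
I(T;p\mid R)\ge I(T;U_1,\dots,U_\nu\mid Z,R)\ge\sum_jI(T;U_j\mid Z,R)\ge\frac{c_0}{80}\,\nu n^2\log H .
\]
With \eqref{eq:count}, this proves the bound. When $\nu=1$, only the value of the state $(1,g)$ was used. \qed

\subsection{Feature Selection: Proof of Theorem~\ref{th:off}}

Put $t=\kappa^{-1/8}$, $n=\lfloor\min\{k,d/2\}/4\rfloor$, $m=\lfloor d/(8n)\rfloor$ and $d'=8mn\le d$. Then $D=mn^2\ge kd/256$. For $\kappa\ge d^C$ we have both $t\le(2D)^{-C_0}$ and $t\le1/(16d^3)$.

\paragraph{Linear systems as off-policy problems.}
Let $W\in[-1,1]^{d'\times d'}$ and $v\in[-1,1]^{d'}$, and put $\alpha=\gamma/(2d')$. The distribution $\xi$ is uniform on states $i=1,\dots,d'$, where state $i$ has feature vector $\alpha e_i$ and reward $\alpha v_i$. From $i$, the chain moves to an absorbing state $(j,\pm)$, with feature vector $\pm e_j$, with probability
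\[
\frac1{2d'}\Big(1\pm\frac{\one\{i=j\}-W_{ij}}2\Big).
\]
For fixed $v$, the law $p$ is affine in $W$. At state $i$, the vector $\E[\phi-\gamma\phi'\mid i]$ is $\alpha$ times row $i$ of $W$. So $A=(\alpha^2/d')W$ and $b=(\alpha^2/d')v$, where $\alpha^2/d'\ge t$.

If $W\theta^*=v$ and $\|\theta^*\|\le1$, give each absorbing state the reward $(1-\gamma)\phi^T\theta^*$. Then $V=\phi^T\theta^*$ at every state. These rewards do not affect $p$. Unsampled absorbing states are used in the same way in \cite{ajx}.

\paragraph{Hiding the support.}
Let $M^{(1)},M^{(2)}$ be independent matrices of the form \eqref{eq:M}, and let $\mathbf M=\mathrm{diag}(M^{(1)},M^{(2)})$. They divide the features into two halves. Let $g,h$ be independent uniform unit vectors in $\C^{4q}$. Take for $W$ and $v$ the real forms of
\[
t(\mathbf M+gh^*)\qquad\text{and}\qquad t^2g .
\]
Let $\Pi_1$ be the prior with $M^{(1)}\sim\mathbb P_1$ and $M^{(2)}\sim\mathbb P_0$. Let $\Pi_2$ be the reverse. The prior of the theorem is their equal mixture.

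By Lemma~\ref{le:sv}, under $\Pi_a$ the following holds with probability at least $1-3t$. The matrix $\mathbf M$ has corank one, and its nonzero singular values are at least $t^3$. Its unit right kernel vector $x$ is supported on $4n\le k$ real coordinates in half $a$. With $y$ its unit left kernel vector, $|h^*x|\ge t$ and $|y^*g|\ge t$.

On this event, $\theta^*=tx/(h^*x)$ solves $W\theta=v$, and $t\le\|\theta^*\|\le1$. To bound $\smin(W)$, let $(\mathbf M+gh^*)z=e$ with $\|e\|=1$, and write $z=z_\perp+\zeta x$ with $z_\perp\perp x$. Multiplying by $y^*$ gives $|h^*z|\le1/t$. It follows that $\|z_\perp\|\le2t^{-4}$, and then that $|\zeta|\le3t^{-5}$. Hence $\smin(W)\ge t^7$ and $\smin(A)\ge t^8=1/\kappa$. So Assumption~\ref{as:off} holds, and every relevant feature lies in half $a$.

\paragraph{Two singular halves.}
Under $\Pi_a$, the learner thus points to half $a$ with probability at least $1-\beta_0$. Suppose that its information under the mixture is at most $\frac14c_0D\log(1/t)$. Mutual information is concave in the prior, so under each $\Pi_a$ it is at most $\frac12c_0D\log(1/t)$.

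Apply Theorem~\ref{th:core} to $M^{(2)}$, with seed $(R,M^{(1)},g,h)$ and $M^{(1)}\sim\mathbb P_1$. Accept when the learner points to half $1$. Each of the two terms of $\mathcal I$ is at most the information under $\Pi_1$, so the hypotheses hold. We conclude that when \emph{both} halves are drawn from $\mathbb P_1$, the learner points to half $1$ with probability at least $0.7$. Exchanging the halves shows that, under the same distribution, it points to half $2$ with probability at least $0.7$. This is a contradiction. So the information exceeds $\frac14c_0D\log(1/t)\ge c\,kd\log\kappa$. \qed

\section{Conclusions}

For polynomially ill-conditioned linear problems, an objective of the RO-TD type cannot be replaced by single-transition losses of comparable size. A loss-minimizing learner must extract the order of a full linear model to evaluate one state. It must extract the order of $k$ rows of that model to name one of $k$ relevant features. A saddle point needs a factor $d$ fewer bits in both cases.

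The bounds count information over all stages, so they are not bounds on the working memory of an incremental algorithm. They do not apply to losses of several transitions, such as Monte Carlo returns or pairwise losses, or to nested optimization. The constants $c$ and $C$ given by the proof are far from practical.

Two questions remain. One is the correct exponent of $H$ in Theorem~\ref{th:on} when $H$ is small compared with $d$. The other is whether Theorem~\ref{th:off} has an on-policy counterpart with an exactly sparse value function.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ajx} P. Amortila, N. Jiang, and T. Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
\bibitem{baird} L. Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68, 2004.
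\bibitem{barnard} E. Barnard. Temporal-difference methods and Markov models. \emph{IEEE Trans. Systems, Man, and Cybernetics}, 23, 1993.
\bibitem{bm} S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{lstd} S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22, 1996.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{chazelle} B. Chazelle. Convex partitions of polyhedra: A lower bound and worst-case optimal algorithm. \emph{SIAM J. Comput.}, 13, 1984.
\bibitem{demailly} J.-P. Demailly. \emph{Complex Analytic and Differential Geometry}. Universit\'e de Grenoble, 2012.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
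\bibitem{kernel} Y. Feng, L. Li, and Q. Liu. A kernel loss for solving the Bellman equation. In \emph{NeurIPS}, 2019.
\bibitem{fk} R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021.
\bibitem{gmr} N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
\bibitem{john} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 1948.
\bibitem{kac} M. Kac. Foundations of kinetic theory. In \emph{Proc. Third Berkeley Symposium}, 1956.
\bibitem{liu15} B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan, and M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. In \emph{UAI}, 2015.
\bibitem{rotd} B. Liu, S. Mahadevan, and J. Liu. Regularized off-policy TD-learning. In \emph{NIPS}, 2012. arXiv:2006.05314.
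\bibitem{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
\bibitem{osband} K. Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, UC Berkeley, 1985.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{rabin} M. O. Rabin. Solving linear equations by means of scalar products. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{tdc} R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesv\'ari, and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{ICML}, 2009.
\end{thebibliography}

\end{document}
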